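# A doubly exponential hierarchy of nearest neighbor rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many prototypes it takes to reproduce a nearest neighbor classifier while consulting fewer neighbors. For every odd $k$, some $(k+2)$-nearest neighbor rule on $O(kd)$ points of $\mathbb R^d$ cannot be reproduced by a $k$-nearest neighbor rule with fewer than $2^{2^{d-1}-d}$ prototypes. This holds even if the prototypes are placed and labeled freely and need only be correct on a finite sample. A construction by nested nets shows that the order of growth is right: for fixed $k$, the worst-case cost for $n$ points is $n^{2^{\Theta(d)}}$. The same bounds govern rescaling a single feature, removing additive weights, and teaching a polyhedral concept.

## 1 Introduction

The nearest neighbor (1-NN) classifier stores labeled points, called prototypes, and gives a query the label of the closest one. The $k$-NN classifier takes a majority vote among the $k$ closest. Voting suppresses label noise, but the single-neighbor rule is the one we know how to compress. Hart [13] asked for a small set of prototypes whose 1-NN rule is consistent with a given sample. Gottlieb, Kontorovich and Nisnevitch [10] showed that a net at the scale of the margin is such a set, and observed that Hart's problem has no direct analogue for $k>1$. A natural course, in the spirit of Wilson's editing [17], is to let a vote decide the labels and then hand them to a 1-NN rule.

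This raises the question of what the handover costs when no margin is assumed. Two lines of work have posed versions of it. Salzberg, Delcher, Heath and Kasif [16] asked whether polynomially many examples suffice to teach a polygonal concept to the 1-NN rule, and Bishop [4] proved that they do in the plane. Hajnal, Liu and Turán [12], working on the Boolean cube, asked about the role of the parameter $k$, and whether additive weights make prototypes more powerful. In $\mathbb R^d$, we know of no published superpolynomial separation between two fixed values of $k$.

**Main results.** We show that the $k$-NN rules form a strict hierarchy, in which every step is doubly exponential in the dimension. For each odd $k$ and each $M\ge2$, there is a $(k+2)$-NN rule on $O(kdM)$ points of $\mathbb R^{d+1}$ whose conversion to a $k$-NN rule requires $2^{-d}M^{2^d-1}$ prototypes (Theorem 2). For example, some 3-NN rule on $240$ points of $\mathbb R^{11}$ needs at least $2^{1013}$ prototypes as a 1-NN rule.

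To establish optimality, we show that every classifier defined by $n$ hyperplanes is a 1-NN rule on $n^{2^{O(d)}}$ prototypes (Theorem 1). For fixed $k$ and $n\ge 8(k+2)d$, the cost of conversion is therefore $n^{2^{\Theta(d)}}$. The same order of growth answers the teaching question in dimension $d$, and gives the cost of dispensing with weights or with a learned metric (Section 3).

Both bounds develop ideas from [10]. The upper bound applies their net argument recursively. The lower bound builds on their gadget of oppositely labeled twins, in which choosing one point forces a cascade of further choices. We arrange for such a cascade to square in size with each dimension.

**Related work.** The closest result on the role of $k$ is due to DiCicco, Podolskii and Reichman [8]. They convert a $k$-NN rule on $n$ points into a 1-NN rule on $\binom nk$ points, provided that additive weights or an extra constant coordinate are allowed. Theorem 2 shows that this proviso is essential. On the cube they also separate 1-NN from $k$-NN exponentially, for unrestricted $k$. Further Boolean bounds appear in [3]. Gottlieb, Sharabi and Weiss [11] show that multiplicative weights can improve condensing when the prototypes must be sample points.

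In the plane, a subdivision with $n$ vertices can be taught with $O(n^{2.5})$ examples [4], and minimizing their number is NP-hard [14]. Mirrored pairs of sites are standard in Voronoi meshing [1], and propagation through thin layers underlies the quadratic lower bounds for planar meshes (see [4, 9]). Squaring under projection is familiar from cylindrical algebraic decomposition [5, 6, 7]. Our hierarchy of flats borrows from that method and from Lipschitz stratifications [15].

**Paper outline.** Section 2 states the upper bound and proves the lower bound. Section 3 draws the consequences for learning. The net construction is carried out in the Appendix.

### 1.1 Preliminaries

**Nearest neighbor rules.** A rule is given by a finite list of labeled points of $\mathbb R^d$. Distances are Euclidean, and ties are broken by position in the list. For odd $k$, the $k$-NN rule returns the majority label of the $k$ nearest prototypes. Repeating each prototype $k$ times turns a 1-NN rule into a $k$-NN rule.

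**Polyhedral classifiers.** The *chambers* of a family of hyperplanes are the components of the complement of their union. A classifier is *polyhedral with $n$ hyperplanes* if it is constant on each chamber of some $n$ hyperplanes. A rule *represents* it if the two agree on all chambers. Any $k$-NN rule on $n$ points is polyhedral with at most $n^2$ hyperplanes, namely the bisectors.

**Nets.** An $\varepsilon$-net of a set is a maximal subset with pairwise distances at least $\varepsilon$. Inside a ball of radius $r\ge\varepsilon$ in $\mathbb R^d$, it has at most $(3r/\varepsilon)^d$ points.

## 2 Near-optimal conversion

**Theorem 1.** *Given $n\ge2$ hyperplanes in $\mathbb R^d$, there is a set $S$ of at most $n^{2^{O(d)}}$ points with the following property. If $w$ lies in a chamber, then every nearest point of $S$ to $w$ lies in the same chamber.*

Labeling each point of $S$ by its chamber represents any polyhedral classifier. In particular, every $k$-NN rule on $n$ points is represented by a 1-NN rule on $n^{2^{O(d)}}$ points.

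A $\gamma$-net would suffice if the classes were $\gamma$ apart, but here they touch. We therefore use a net whose spacing shrinks toward finitely many special points. Each net point is replaced by a small cluster, lying on a surface nearly perpendicular to the nearby special lines. That cluster is again a net, and the process repeats with planes, and so on. Ranges of scales on which the hyperplanes look like a cone are skipped, which makes the size independent of the geometry. The proof is in the Appendix.

### 2.1 Hardness of conversion

We now show that the exponent must grow exponentially with $d$.

**Theorem 2.** *Let $k$ be odd, let $d\ge1$ and $M\ge2$ be integers, and put $N=2^{-d}M^{2^d-1}$. There is a $(k+2)$-NN rule on $2(k+2)(M+2)d$ points of $\mathbb R^{d+1}$, and a finite sample labeled by it, such that every $k$-NN rule consistent with the sample has at least $N$ prototypes.*

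The proof passes through an intermediate problem with neither labels nor votes. Fix a box $B$, a norm, and a family $\mathcal A$ of hyperplanes. A finite set $P$ *serves* $\mathcal A$ if there is a 1-Lipschitz function $r:B\to\mathbb R$ such that, for almost every $w\in B$, some $q(w)\in P\cap B$ satisfies:

* $\|w-q(w)\|=r(w)$;
* no hyperplane of $\mathcal A$ strictly separates $w$ from $q(w)$.

The function $r$ will be the distance to the $k$-th nearest prototype. We first reduce serving in one dimension to serving far fewer hyperplanes in $d$ dimensions, and then reduce serving to conversion.

**First reduction.** Each new coordinate splits an integer into two digits of half the length.

**Lemma 3.** *There are a box $B\subset\mathbb R^d$ containing $0$ and a family $\mathcal A$ of $dM$ hyperplanes such that every set serving $\mathcal A$ in the Euclidean norm has at least $N$ points.*

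*Proof.* Put $M_j=M^{2^{d-j}}$, so that $M_{j-1}=M_j^2$, and let $B_j=\prod_{i\le j}[-1,M_i]$. Define linear functions on $\mathbb R^j$ by
$$l^j_j=x_j,\qquad l^j_i=\frac{l^{j-1}_i-x_j}{M_j}\quad(i<j).$$
Let $\mathcal A_j$ consist of the hyperplanes $l^j_i=a$, for $i\le j$ and integers $0\le a<M_j$. We prove by induction that, in some norm $(\sum_{i\le j}\sigma_i^2x_i^2)^{1/2}$, serving $\mathcal A_j$ on $B_j$ takes at least $N_j=\prod_{i\le j}(M_i/2)$ points. Since $N_d=N$, rescaling the coordinates then gives the lemma.

For $j=1$, a point of $(a-1,a)$ must be served from $[a-1,a]$. For even $a\in[0,M_1]$ these closed intervals are disjoint, and there are at least $M_1/2$ of them.

Now fix $\sigma_1,\dots,\sigma_{j-1}$. Suppose that along a sequence $\sigma_j=\varepsilon\to0$, sets $S_\varepsilon\subset B_j$ of fewer than $N_j$ points serve $\mathcal A_j$, with maps $r_\varepsilon,q_\varepsilon$. Write points as $(u,z)$, with $u\in B_{j-1}$. Pass to a subsequence on which $|S_\varepsilon|$ is constant, its points converge, and $r_\varepsilon$ converges uniformly. The limit $r$ depends only on $u$ and is 1-Lipschitz.

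Let $P\subset B_{j-1}$ be the set of projections of the limit points. For almost every $u$, the points of $P$ are at distinct distances from $u$. Hence there is a single $p(u)\in P$, at distance $r(u)$, such that the projection of $q_\varepsilon(u,z)$ tends to $p(u)$ for almost every $z$. Let $P'$ be the set of these points $p(u)$.

We claim that $P'$ serves $\mathcal A_{j-1}$. Each hyperplane of that family is $l^{j-1}_i=M_ja+b$, with $0\le a,b<M_j$. Suppose that $l^{j-1}_i(u)>M_ja+b$. For $z$ slightly above $b$, the point $(u,z)$ has $x_j>b$ and $l^j_i>a$. So $q_\varepsilon(u,z)$ has $x_j\ge b$ and $l^j_i\ge a$, and therefore
$$l^{j-1}_i=M_jl^j_i+x_j\ge M_ja+b.$$
This inequality passes to $p(u)$. The other side is symmetric, with $z$ slightly below $b$. Thus $|P'|\ge N_{j-1}$.

For each $p\in P'$, choose $u$ with $p(u)=p$. For each even $a\in[0,M_j]$, choose a generic $z\in(a-1,a)$. The points $q_\varepsilon(u,z)$ lie in disjoint slabs for different $a$, and their projections have different limits for different $p$. For small $\varepsilon$ they are all distinct, so $|S_\varepsilon|\ge N_{j-1}M_j/2=N_j$, a contradiction. ∎

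**Second reduction.** Let $l_1,\dots,l_{n_0}$, where $n_0=(M+2)d$, be signed distances to the hyperplanes of Lemma 3 and to the facet hyperplanes of $B$. Put $K=k+2$ and fix $\lambda_1<\dots<\lambda_K$. Choose $W>\max_{i,t}\max_B|\lambda_il_t|$ and $T>2W$, and define
$$f_{t,i}(u)=tT+\lambda_il_t(u).$$
We call the graphs of these functions *walls*. The $K$ walls of layer $t$ reverse their vertical order across $l_t=0$. We consider classifiers $\chi_\varepsilon$ on $\mathbb R^{d+1}$ that, off the walls, satisfy
$$\chi_\varepsilon(u,\varepsilon z)=\prod_{i=1}^K\operatorname{sgn}\big(z-f_{t,i}(u)\big)\qquad\text{for }u\in B,\ |z-tT|\le W.\tag{1}$$

**Lemma 4.** *Suppose that (1) holds for all $t$ and all small $\varepsilon$. Then there are $\varepsilon,\delta>0$ such that every $k$-NN rule with fewer than $N$ prototypes differs from $\chi_\varepsilon$ on at least a $\delta$ fraction of $Q_\varepsilon=B\times[0,\varepsilon(n_0+1)T]$.*

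*Proof.* Otherwise, along a sequence $\varepsilon\to0$ there are rules with a fixed number of prototypes, less than $N$, whose error fractions are summable. By Borel–Cantelli, for almost every $(u,z)$ the rules are eventually correct at $(u,\varepsilon z)$. Let $r_\varepsilon$ be the distance to the $k$-th nearest prototype, a 1-Lipschitz function.

In the coordinates $(u,z)$, write each bisector of two prototypes as the zero set of an affine function with unit coefficient vector. Pass to a subsequence on which the same pairs of prototypes coincide and all these functions converge.

*Twins.* Fix a generic $u\in B$ and a layer $t$, and move upward along the vertical line over $u$. Around the crossing with wall $i$, choose a short segment whose endpoints are eventually classified correctly. Since $u$ is generic, we may assume that the segment meets no limiting bisector other than the wall itself.

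The endpoints have different labels, so the set of $k$ nearest prototypes changes at some point of the segment. Whenever this set changes, each entering prototype is higher than each leaving one. This is because the difference of their squared distances is affine in the height of the query, with slope determined by their own heights.

Call the lowest entering and the highest leaving prototype the *twins* of wall $i$. Both are at distance $r_\varepsilon(u,0)+O(\varepsilon)$ from $(u,0)$. Their bisector tends to the wall. Hence their midpoint is $(p_i,\theta_i)$ with
$$\theta_i=\varepsilon f^\varepsilon_i(p_i),$$
where the affine functions $f_i^\varepsilon$ tend to $f_{t,i}$.

Let $a_1\le\dots\le a_k$ be the heights of the $k$ nearest prototypes. Each $a_j$ is nondecreasing as we move up. (This is the chain decomposition of a $k$-level [2].) At wall $i$, some $a_j$ passes from at most $\theta_i$ to more than $\theta_i$. Since $K>k$, two walls use the same index $j$. Likewise, the number of positive heights cannot increase $K$ times. We obtain:

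1. Some wall $i$ is crossed before some wall $i'$ with $\theta_i<\theta_{i'}$. Here $\lambda_{i'}-\lambda_i$ has the sign of $l_t(u)$.
2. It is impossible that every wall of the layer has one twin of negative height and one of positive height.

*Bounded case.* Suppose that $r_\varepsilon(0,0)$ is bounded along a subsequence. We may assume that each prototype converges or escapes to infinity, and that $r_\varepsilon(\cdot,0)$ converges to a 1-Lipschitz $r$ on $B$. For generic $u$, the limit points at distance $r(u)$ from $(u,0)$ have the form $(p,\pm h)$, for a single $p$ and a single $h\ge0$.

Thus $p_i\to p$ and $\theta_i\to0$ for every wall. By item 2 we have $h=0$, so $|u-p|=r(u)$. Dividing item 1 by $\varepsilon$ and passing to the limit gives $(\lambda_{i'}-\lambda_i)l_t(p)\ge0$, that is, $l_t(u)l_t(p)\ge0$. This holds for every $t$, including the facets, so $p\in B$. The projections of the limit points therefore serve $\mathcal A$, contrary to Lemma 3.

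*Unbounded case.* Suppose that $D=r_\varepsilon(0,0)\to\infty$. Every twin $q$ has $|q|=D+O(1)$. Pass to a subsequence on which $r_\varepsilon(\cdot,0)-D$ converges, and on which each prototype either has $\big||q|-D\big|\to\infty$, or has $|q|-D\to\beta$ and $q/D\to e$ for a unit vector $e$. In the latter case,
$$|(u,0)-q|-D\to\beta-e\cdot(u,0).$$
Distinct affine functions differ at a generic $u$. So all twins over $u$ have $e=(p,\pm h)$, for a single $p$ and $h$.

Since $\theta_i/D\to0$, item 2 gives $h=0$ and $|p|=1$. Dividing item 1 by $\varepsilon D$ gives $l_t(u)\,(\nabla l_t\cdot p)\ge0$. Applied to opposite facets of $B$, this forces $p=0$, a contradiction. ∎

**The voting gadget.** It remains to realize (1) by a small $K$-NN rule. We simulate a majority of halfspaces by pairs of prototypes, in the spirit of [8].

Let $c_t=(0,\varepsilon tT)$. For the hyperplane $x_{d+1}=\varepsilon f_{t,i}(u)$, let $\nu$ be the upward unit normal and $\ell$ the signed distance. Let $s_+>0>s_-$ be the roots of $s^2+2s\,\ell(c_t)=\varepsilon^2$. Create the prototypes $q_\pm=c_t+s_\pm\nu$, with labels $\pm(-1)^{i+1}$. This gives $2Kn_0$ prototypes in all, and
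$$|w-q_\pm|^2=|w-c_t|^2+\varepsilon^2-2s_\pm\ell(w).$$

In each pair of layer $t$, exactly one prototype has squared distance below $|w-c_t|^2+\varepsilon^2$. These are the $K$ nearest prototypes of that layer. At $w=(u,\varepsilon z)$ their labels sum to $\sum_i(-1)^{i+1}\operatorname{sgn}(z-f_{t,i}(u))$. The walls are crossed in increasing or decreasing order of $i$, and $K$ is odd. So this sum starts at $-1$ and changes sign at every wall, and it equals the product in (1).

For $u\in B$, every prototype of layer $t$ has squared distance
$$|u|^2+\varepsilon^2\big((z-tT)^2+O(1+|z-tT|)\big)$$
from $w$, where the constant depends only on $W$. If $T$ is large and $|z-tT|\le W$, all prototypes of layer $t$ are therefore nearer than all others. This proves (1).

Finally, take $\varepsilon,\delta$ from Lemma 4. A rule with fewer than $N$ prototypes and $\chi_\varepsilon$ are both constant on the chambers of a bounded number of hyperplanes. So they disagree throughout some convex subset of $Q_\varepsilon$ whose volume is bounded below, independently of the rule. Such a set contains a ball whose radius is bounded below. A sufficiently fine net of $Q_\varepsilon$, labeled by $\chi_\varepsilon$, is the required sample. This completes the proof of Theorem 2. ∎

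## 3 Learning

Let $\mathrm{Teach}(n,d)$ be the worst-case number of examples needed for the 1-NN rule to represent a polyhedral classifier with $n$ hyperplanes in $\mathbb R^d$.

**Corollary 1.** *For $n\ge4d$,*
$$2^{-d}\big(\lfloor n/d\rfloor-2\big)^{2^d-1}\le \mathrm{Teach}(n,d)\le n^{2^{O(d)}}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take the hyperplanes of Lemma 3 together with the facet hyperplanes of $B$. Label each chamber by the parity of the number of hyperplanes on whose positive side it lies. An open Voronoi cell that met a hyperplane would contain open sets of both labels. So each open cell lies in one chamber, together with its prototype, and the prototypes serve $\mathcal A$. ∎

In $\mathbb R^3$, for instance, a concept with $O(n^3)$ chambers can require $\Omega(n^7)$ examples. When the dimension varies, no polynomial in the number of chambers suffices.

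The same gap appears when we change the distance instead of the vote. An *additively weighted* rule selects the prototype minimizing $|w-q|^2+\omega_q$.

**Corollary 2.** *Theorem 2 remains true if the $(k+2)$-NN rule is replaced by either of the following, on the same number of points:*

*(i) a 1-NN rule for the Euclidean distance with one coordinate rescaled;*

*(ii) an additively weighted 1-NN rule.*

*Conversely, a rule of either kind on $n$ points is represented by a 1-NN rule on $n^{2^{O(d)}}$ points.*

*Proof.* For each $t$, take a regular $2K$-gon of radius 1, centered on the flat $\{l_t(u)=0,\ z=tT\}$ and lying in a plane normal to it. Choose the horizontal positions of the centers independently of $T$. Label the vertices alternately. Use the same polygon in the coordinates $(l_t(u),z-tT)$ for all $t$, rotated so that no bisector of adjacent vertices is vertical. These bisectors are the walls $z=tT+\lambda_il_t(u)$, for suitable $\lambda_i$.

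Let $\chi$ be the 1-NN rule on all the vertices. For large $T$, only polygon $t$ matters when $u\in B$ and $|z-tT|\le W$. After exchanging the two labels if necessary, $\chi_\varepsilon(u,z)=\chi(u,z/\varepsilon)$ satisfies (1). Lemma 4 and the last paragraph of Section 2.1 give (i).

The rule $\chi_\varepsilon$ selects the smallest of $2Kn_0$ affine functions. Every affine function of $w$ can be written as $|w-q|^2+\omega_q-|w|^2$, which gives (ii). Both kinds of rule are polyhedral with at most $n^2$ hyperplanes, so Theorem 1 gives the converse. ∎

**Remark.** It is instructive to set Theorem 2 beside [10, Theorem 1], by which a sample in $\mathbb R^d$ with scaled margin $\gamma$ has a consistent subset of size $\lceil1/\gamma\rceil^{O(d)}$. For fixed $k$, our hard samples must have a doubly exponentially small margin. The lower bound concerns consistency, and makes no claim about constant error or about the Boolean cube. We also leave the base of the exponent open: it is at least $2$, and our unoptimized construction gives $110$.

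## A Nested net construction

We prove Theorem 1. In the estimates below, hidden constants are at most a fixed power of $2d$ and do not depend on $\kappa$. Take $\kappa=(2d)^{-C}$ for a large absolute integer $C$, and put
$$\kappa_j=\kappa^{j+1},\qquad A_d=\kappa^{-(d+2)}n,\qquad A_j=A_{j+1}^{110}.$$

**Flats.** For a flat $F$, let $P_F$ be the orthogonal projection onto $F$, and put $\delta_F(y)=y-P_Fy$. The $d$ coordinates of $\delta_F$ are the *forms* of $F$. They are affine functions with gradients of norm at most 1. We write $\nabla_F$ for the gradient along $F$.

Let $\mathcal F_{d-1}$ be the given hyperplanes, and let $\mathcal L_j$ consist of the forms of all flats in $\mathcal F_j\cup\dots\cup\mathcal F_{d-1}$. For $j\ge1$ and $E=A_{j+1}^{25}$, let $\mathcal F_{j-1}$ consist of all $(j-1)$-dimensional flats of the form
$$F\cap\{l'=(i/E)\,l\},\qquad F\in\mathcal F_j,\quad l,l'\in\mathcal L_j,\quad i\in\mathbb Z,\ |i|\le E^2.$$
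Put $\mathcal F_{-1}=\emptyset$ and $\mathcal L_{-1}=\mathcal L_0$. By induction, $|\mathcal F_j|,|\mathcal L_j|\le A_{j+1}$.

**Homotheties.** For $h(y)=\mu y+b$ with ratio $\mu>0$, put $\Psi_h(y)=(1-\mu)|y|^2-2b\cdot y$. Then $\nabla\Psi_h(y)=2(y-h(y))$, and
$$|h(v)-p|^2-|h(v)-q|^2=\mu\big(|v-p|^2-|v-q|^2\big)+\Psi_h(p)-\Psi_h(q).\tag{2}$$
In particular, if $q$ is at least as near to $h(v)$ as $q'$ is, then
$$|v-q|^2\le|v-q'|^2+\big(\Psi_h(q')-\Psi_h(q)\big)/\mu.\tag{3}$$
So wherever $\Psi_h$ is nearly constant, the net argument can be applied to $v$ in place of the query $h(v)$.

Call $h$ *$\eta$-faithful at $(z,\rho)$* to a family of affine functions if each member $l$ satisfies one of two alternatives:

* $|l(h(z))/\mu-l(z)|\le\eta\rho$; or
* $l(h(z))/\mu$ and $l(z)$ have the same sign, and both have absolute value at least $\rho/\eta$.

The difference $l(h(y))/\mu-l(y)$ does not depend on $y$, and all our gradients have norm at most 1. This lets us *rebase*: if $1\le L\le1/(2\eta)$, $|z'-z|\le L\rho$ and $\rho/L\le\rho'\le L\rho$, then $h$ is $2L\eta$-faithful at $(z',\rho')$.

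**Lemma 5.** *Let $0\le j\le d$ and $\rho>0$. Let $z$ be at distance at least $A_j\rho$ from all flats of $\mathcal F_{j-1}$, and let $f$ be affine with $f(z)=\rho$ and $|\nabla f|\le1/A_j$. Call a homothety* admissible *if it is $1/A_j$-faithful to $\mathcal L_{j-1}\cup\{f\}$ at $(z,\rho)$.*

*There is a set $S\subset B(z,A_j\rho)$ of at most $\prod_{i=j+1}^dA_i^{4d+6}$ sites, none on a given hyperplane, such that for every admissible $h$, of ratio $\mu$:*

*(a) Some site is within $\kappa_j\rho$ of $z$.*

*(b) Every site $q$ has $|\Psi_h(q)-\Psi_h(z)|\le\kappa_j\mu\rho^2$.*

*(c) If $w=h(v)$ lies in a chamber, $q$ is a nearest site to $w$, and $|v-q|\le\rho$, then $q$ lies in the same chamber.*

The proof is by downward induction on $j$. For $j=d$, take $S=\{z\}$. Each hyperplane has a form with $|l(z)|\ge A_d\rho/\sqrt d$. Under either alternative, $l(w)$ has the sign of $l(z)$, which gives (c).

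Now let $j<d$, and write $m=A_{j+1}$, $E=m^{25}$ and $\mathcal L=\mathcal L_j\cup\{f\}$. If all flats of $\mathcal F_j$ are at distance at least $m\rho$ from $z$, the set for $j+1$ works. Assume from now on that one is closer.

### A.1 The construction

**Nearby flats.** Put $R=4m^2\rho$. By pigeonhole, there is $R_1$ with $R\le R_1=O(mR)$ such that no flat of $\mathcal F_j$ has distance from $z$ in $(R_1,R_1+10R]$. Let $\mathcal G$ consist of the flats of $\mathcal F_j$ within $R_1$ of $z$. With $\Omega=B(z,m^{20}\rho)$ and $\tau=2/(m^{110}\rho)$, we have
$$|\nabla_Fl|\le\tau|l(y)|\qquad(F\in\mathcal G,\ l\in\mathcal L,\ y\in F\cap\Omega).\tag{4}$$
For $l=f$ this follows from the hypothesis. Any other $l$ is either constant on $F$, or vanishes on a flat of $\mathcal F_{j-1}$, which is far from $y$.

Hence $l$ varies on $F\cap\Omega$ by a factor $1+O(m^{-90})$. If it vanishes at one point there, it vanishes on all of $F$. Applying (4) to the forms of any $F'\in\mathcal F_j$ shows that $\operatorname{dist}(y,F')$ varies by the same factor, and that the largest angle between $F$ and $F'$ is $O(\tau\operatorname{dist}(y,F'))$.

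For distinct $F,F'\in\mathcal G$, that angle is $O(m^{-100})$, and $\omega(F,F')=\operatorname{dist}(F\cap\Omega,F'\cap\Omega)$ lies in $(0,2R_1]$. Moreover, $\operatorname{dist}(y,F')=\Theta(\omega(F,F'))$ for $y\in F\cap B(z,m^5\rho)$.

**Shells.** For $o\in F\cap\Omega$ and $l\in\mathcal L$ with $l(o)\neq0$, define
$$\Sigma(F,o,l,r)=\Big\{p:\ |p-o|=r,\ \ P_Fp-o=-\frac{r^2\,\nabla_Fl}{2\,l(o)}\Big\}.$$
At the radii we use, this is within Hausdorff distance $O(\tau r^2)$ of the sphere of radius $r$ about $o$ in the normal space $o+F^\perp$. For $p$ on the shell and $x\in F$,
$$|x-p|^2-|x-o|^2=r^2\,l(x)/l(o).\tag{5}$$
By (2), if $g(o)=x$ then $\Psi_g$ is constant on the shell. If moreover $g$ has ratio $l(x)/l(o)$, the constant is $\Psi_g(o)$.

Conversely, we can put a given $p$ on a shell. Let $y=P_Fp$ and $s=|p-y|$, and suppose that $l(y)\ne0$. Put $e=\nabla_Fl/l(y)$, and let $t\ge0$ solve $2t+t^2|e|^2=s^2$. Then $o=y+te$ satisfies $p\in\Sigma(F,o,l,|p-o|)$ and $|o-y|\le\tau s^2$. We say that $o$ is *obtained from $p$ and $l$*.

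**Anchors.** Take a minimum spanning tree of $\mathcal G$ under $\omega$, rooted at the flat $F_1$ nearest to $z$. Obtain the anchor $o_{F_1}\in F_1$ from $z$ and $f$. For a child $F'$ of $F$, obtain $o_{F'}\in F'$ from $o_F$ and the form $l$ of $F$ that is largest in absolute value at $P_{F'}o_F$. Both $|o_F-o_{F'}|$ and $|l(o_{F'})|$ are then $\Theta(\omega(F,F'))$. All anchors lie within $O(m^4\rho)$ of $z$.

The tree path between any $F,F'\in\mathcal G$ has fewer than $m$ edges, each of weight at most $\omega(F,F')$ and nearly normal to $F$. Therefore
$$|o_F-o_{F'}|=\Theta(\omega(F,F')),\quad\text{and }o_F-o_{F'}\text{ is normal to }F\text{ and }F'\text{ up to angle }O(m^{-90}).\tag{6}$$
If a flat of $\mathcal F_j$ is within $4R$ of an anchor $o_F$, it is within $8R$ of $P_Fz$. By the choice of $R_1$, it belongs to $\mathcal G$.

**Nets.** The *scales* of $F\in\mathcal G$ are the nonzero numbers $|l(o_F)|$, for $l\in\mathcal L$. One of them is $f(o_F)=(1+O(m^{-100}))\rho$. Consider every power $r\le R$ of $1+m^{-3}$ that is within a factor $m^5$ of a scale. There are at most $m^5$ such radii. For each one, do the following.

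1. Choose a *type* $l\in\mathcal L$ with $|l(o_F)|$ within a factor $m^5$ of $r$, taking $l=f$ if $r\ge R/2$. Call $\Sigma(F,o_F,l,r)$ the shell $(F,r)$. It is *conical* if $F$ has no scale in $[r/m^4,m^4r]$.
2. Take an $(r/m^3)$-net of the shell. Keep the net points at distance at least $r/4$ from every flat of $\mathcal F_j$.
3. For each kept point $p$, let $S_p$ be the set given by the lemma at level $j+1$ for $(p,r/m^2,f_p)$, where
$$f_p(y)=\frac r{m^2}\cdot\frac{\delta_F(p)\cdot\delta_F(y)}{|\delta_F(p)|^2}\ \text{ if the shell is conical},\qquad f_p(y)=\frac r{m^2}\cdot\frac{l(P_Fy)}{l(P_Fp)}\ \text{ otherwise}.$$

In both cases $|\nabla f_p|\le1/m$, so the induction applies, and $S_p\subset B(p,r/m)$. Let $S$ be the union of the sets $S_p$. There are at most $m\cdot m^5\cdot m^{4d}$ of them, all within $O(m^4\rho)$ of $z$. This gives the size and radius bounds.

Step 2 discards nothing if no flat of $\mathcal F_j$ has distance from $o_F$ in $[r/2,2r]$. This applies to all conical shells, and the smallest shell of each $F$ is conical.

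### A.2 Correctness

**Proof of (a).** The point $z$ lies on $\Sigma(F_1,o_{F_1},f,s)$ for some $s\le2m\rho$. If $s\le\rho/m$, the smallest shell of $F_1$ supplies a site within $O(\rho/m)$ of $z$. Otherwise $F_1$ has a shell of radius $(1+O(m^{-3}))s$, with a net point $p$ within $O(s/m^3)$ of $z$. This point is kept, because $F_1$ is the flat nearest to $z$. By induction, $S_p$ has a site within $O(\rho/m)\le\kappa_j\rho$ of $z$.

For the remaining parts, fix an admissible $h$ of ratio $\mu$. We first derive from it a faithful homothety at each smaller scale.

**Claim 1.** *Let $F\in\mathcal G$, $x\in F\cap h(\Omega)$ and $l\in\mathcal L$, with $0<a=|l(o_F)|\le m^8\rho$. Put*
$$\lambda=l(x)/l(o_F),\qquad g_{x,l}(y)=x+\lambda(y-o_F).$$
*Then $\lambda>0$ and $\lambda a=O(m^8\mu\rho)$, and $g_{x,l}$ is $1/E$-faithful to $\mathcal L$ at $(o_F,a)$.*

*Proof.* The forms of $F$ satisfy the first alternative for $h$, so $h^{-1}(x)$ is within $O(\rho/m^{110})$ of $F$. By (4), each $l'\in\mathcal L$ therefore satisfies either
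$$|l'(x)/\mu-l'(o_F)|\le m^{-89}\big(\rho+|l'(o_F)|\big),\tag{7}$$
or else $l'(x)/\mu$ and $l'(o_F)$ have the same sign and absolute value at least $m^{110}\rho/2$. Both $l$ and $f$ satisfy (7), which bounds $|\lambda|a$.

Every flat of $\mathcal F_{j-1}$ has a form of absolute value at least $m^{110}\rho/\sqrt d$ at $z$. This form has the same sign at $x$ and at $o_F$, so the segment $[o_F,x]$ misses the flat. Suppose that $l,l'\in\mathcal L_j$. Then each function $l'-(i/E)l$, $|i|\le E^2$, has the same sign at both endpoints. It follows that $\lambda>0$, and that the two values of $l'/l$ differ by at most $1/E$, or are both at least $E$, or are both at most $-E$. This is faithfulness to $l'$.

Suppose that $l=f$. Then $\lambda/\mu=1+O(m^{-89})$. The first alternative holds for each $l'$ with $|l'(o_F)|\le4E\rho$, and the second holds for the rest.

It remains to treat $l\in\mathcal L_j$ and $l'=f$. If $a\ge\rho/(4E)$, then (7) gives $|f(x)/\lambda-f(o_F)|=O(m^{-64}\rho)\le a/E$. Otherwise $|l(x)|\le\mu\rho/(3E)$, and both $f(o_F)$ and $f(x)/\lambda=af(x)/|l(x)|$ are at least $Ea$. ∎

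Let $l$ be the type of a shell $(F,r)$. By rebasing, $g_{x,l}$ is $2m^{-20}$-faithful at $(o_F,r)$, and $1/m$-faithful at $(p,r/m^2)$ for each net point $p$. Also $f_p\circ g_{x,l}=\lambda f_p$. So $g_{x,l}$ is admissible for every set $S_p$ of that shell.

**Claim 2.** *Let $(g,F,s)$ be one of the following:*

* *$g=h$, $F=F_1$ and $s=R$;*
* *$g=g_{x,l}$, where $l$ is the type of a shell $(F,s)$ and $x\in F\cap h(B(z,m^6\rho))$.*

*Let $\lambda$ be the ratio of $g$. Every site $q$ arising from a shell $(F',r)$ with $r\le2s$ and $\omega(F,F')\le m^2s$ satisfies*
$$|\Psi_g(q)-\Psi_g(o_F)|=O(\kappa_{j+1}\lambda s^2/m^4).$$
*In the first case, the bound also holds for $q=z$.*

*Proof.* Let $G$ be a flat on the tree path from $F$ to $F'$, and write $o=o_G$. Then $|o-o_F|=O(m^3s)$. By rebasing, $g$ is $\eta$-faithful to $\mathcal L$ at $(o,s)$, with $\eta=2m^{-16}$. So $x'=P_Gg(o)$ is within $O(\eta\lambda s)$ of $g(o)$. We also have $x'\in h(\Omega)$. This is clear if $g=h$, and otherwise Claim 1 gives $|x'-x|=O(m^3\lambda s)=O(m^{16}\mu\rho)$.

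Let $l'$ be either the function used to obtain $o$, for an edge of the path or for $z$, or the type of $(F',r)$ when $G=F'$. Put $a'=|l'(o)|$. Then $a'\le\min(m^6s,m^8\rho)$, so $l'(x')/\lambda=l'(o)+O(\eta s)$. The homothety $g'=g_{x',l'}$ for $G$ thus has ratio $\lambda'=\lambda+O(\eta\lambda s/a')$.

It follows that $|g'-g|=O(m^5\eta\lambda s)$ on $B(o,2m^5a')$. Since $\nabla(\Psi_g-\Psi_{g'})=2(g'-g)$, every $y$ in that ball satisfies
$$\Psi_g(y)-\Psi_g(o)=\Psi_{g'}(y)-\Psi_{g'}(o)+O\big(m^5\eta\lambda s\,|y-o|\big).\tag{8}$$

If $o$ was obtained from $y$ and $l'$, the difference on the right vanishes by (5). Summed over the path, and over the step from $z$ in the first case, the errors total $O(m^8\eta\lambda s^2)=O(\lambda s^2/m^8)$.

Finally, apply (8) to $y=q\in S_p$, with $l'$ the type of $(F',r)$. We have $\Psi_{g'}(p)=\Psi_{g'}(o)$ by (5). As $g'$ is admissible for $S_p$, induction gives $|\Psi_{g'}(q)-\Psi_{g'}(p)|\le\kappa_{j+1}\lambda'r^2/m^4$. Since $\lambda'r=O(\lambda s)$, the claim follows. ∎

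**Proof of (b).** The first case of Claim 2 covers all sites. It gives the bound $O(\kappa_{j+1}\mu\rho^2)\le\kappa_j\mu\rho^2$.

**Proof of (c).** Let $q\in S_p$ arise from the shell $(F,r)$ of type $l$. Put $\rho'=r/m^2$ and $x=P_Fw$. Faithfulness to the forms of $F$ gives $|w-x|=O(m^4\mu\rho)$, so $x\in h(B(z,m^6\rho))$. By induction, it suffices to find a homothety $g$, admissible for $S_p$, with $|g^{-1}(w)-q|\le\rho'$.

*Case 1: $r\ge R/2$.* Take $g=h$, and note that $\rho\le\rho'$. The shell is not conical, and $f_p$ is a bounded multiple of $f-\nabla f\cdot\delta_F$. The first alternative holds for $f$ and for the forms of $F$. Together with rebasing, this shows that $h$ is admissible for $S_p$.

*Case 2: $r<R/2$ and the shell is not conical.* Let $V=o_F+F^\perp$. We first show that every $y\in V$ with $|y-p|\le3r/m$ is within $O(\kappa\rho')$ of a site covered by Claim 2 for $(F,r)$.

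Let $F'\in\mathcal F_j$ be nearest to $y$, at distance $s$. Since $p$ was kept, $s\in[r/5,1.1r]$. So $F'\in\mathcal G$, and by (6) the vector $y-o_{F'}$ is normal to $F'$ up to an error $O(m^{-90}r)$.

The flat $F'$ has a scale within a factor $O(m^4)$ of $r$. Indeed, if $|o_F-o_{F'}|\le r/(2m^4)$, we use the function giving $F$ a scale in $[r/m^4,m^4r]$. Otherwise we use the largest form of $F$ at $o_{F'}$. Hence $F'$ has a shell of radius $(1+O(m^{-3}))s$, with a net point within $O(r/m^3)$ of $y$. That point is kept, because $F'$ is nearest to $y$. Part (a) at level $j+1$ supplies the site.

Now take $g=g_{x,l}$, so that $v'=g^{-1}(w)\in V$. Let $\bar q$ be the projection of $q$ onto $V$. Let $y$ be the point of the segment $[\bar q,v']$ at distance $\min(\rho',|v'-\bar q|)$ from $\bar q$. Then $|y-p|\le 3r/m$. Let $q'$ be the site just found near $y$. By (3) and Claim 2,
$$|v'-q|^2\le|v'-q'|^2+O(\kappa\rho'^2).$$
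If $|v'-\bar q|>\rho'$, then $|v'-q'|\le|v'-q|-\rho'/2$, which violates this inequality. So $y=v'$, and the inequality gives $|v'-q|\le\rho'$.

*Case 3: the shell is conical.* Put $t=|w-x|$. It is positive, since $F$ lies in a given hyperplane. Every $l'\in\mathcal L$ is either *small*, with $|l'(o_F)|<r/m^4$, or *large*, with $|l'(o_F)|>m^4r$. We show that
$$|l'(x)|\le6t/m^4\ \text{ for small }l',\qquad l'(x)\operatorname{sgn}l'(o_F)\ge m^4t/6\ \text{ for large }l'.\tag{9}$$

Let $l'$ be small. If $l'(o_F)=0$, then $l'(x)=0$ by (4). Otherwise the smallest shell of $F$ has a site $q'$ within $r/m$ of $o_F$. Let $\lambda$ be the ratio of $g_{x,l}$. The preimage of $w$ is at distance $t/\lambda$ from $o_F$. By (3) and Claim 2 we have $t/\lambda\ge r/3$, since otherwise $q'$ would be nearer to $w$ than $q$ is. Faithfulness at $(o_F,r)$ gives $|l'(x)|\le2\lambda r/m^4\le6t/m^4$.

For the large functions, note that $f$ is large. So the least large scale $a$ satisfies $m^4r<a\le2\rho$. Take a shell $(F,s)$ with $4a/m^4\le s\le5a/m^4$. Then $s>4r$, and all its net points are kept. Let $l''$ be its type, let $\lambda$ now be the ratio of $g_{x,l''}$, and let $v'$ be the preimage of $w$.

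Suppose that $t/\lambda\ge s$. Then this shell has a site $q'$ with $|v'-q'|\le t/\lambda-s+O(s/m^2)$, whereas $|v'-q|\ge t/\lambda-s/3$. That contradicts (3) and Claim 2, so $t<\lambda s$. Each large $l'$ has $|l'(o_F)|\ge m^4s/5$, and faithfulness at $(o_F,s)$ now gives the second half of (9).

Finally, take $g(y)=x+(t/r)(y-o_F)$. By (9), it is $7m^{-4}$-faithful to $\mathcal L$ at $(o_F,r)$. It also satisfies $f_{p'}\circ g=(t/r)f_{p'}$ for each net point $p'$ of the shell $(F,r)$. By rebasing, it is admissible for all the sets $S_{p'}$. By (5) and part (b) at level $j+1$, the function $(r/t)\Psi_g$ varies by $O(\kappa\rho'^2)$ over their union.

The point $g^{-1}(w)$ lies on the sphere of radius $r$ about $o_F$ in $o_F+F^\perp$. All net points of the shell were kept, so this point is within $O(\kappa\rho')$ of one of these sites. Now (3) gives $|g^{-1}(w)-q|\le\rho'$. This completes the proof of Lemma 5. ∎

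**Proof of Theorem 1.** Add the hyperplanes $x_i=0$ for $i\le d$, and $x_1=1$. Then $\mathcal F_0$ contains at least two points. Apply Lemma 5 with $j=0$, $z=0$ and $f\equiv\rho$, and let $\rho\to\infty$.

For large $\rho$ we have $\mathcal G=\mathcal F_0$, the anchors are the points of $\mathcal F_0$, and the shells are ordinary spheres. The shells arising from the scales of $\mathcal L_0$ do not depend on $\rho$, and neither do their functions $f_p$. We may therefore choose their sites once and for all. Call this nonempty set $S_0$. All other shells have radius at least $\rho/A_1^5$, so their sites recede to infinity.

Fix $w$ in a chamber, and let $q$ be a nearest point of $S_0$. For large $\rho$, the point $q$ is also nearest in $S$, and $|w-q|\le\rho$. The identity is admissible, so (c) places $q$ in the chamber of $w$. Finally,
$$|S_0|\le\prod_{i=1}^dA_i^{4d+6}\le\big((2d)^{O(d)}n\big)^{O(d\cdot110^d)}=n^{2^{O(d)}}.\qquad∎$$
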